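\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\tr}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\cO}{\mathcal{O}}

\title{Multiscale Adapt-Then-Combine Algorithms for Distributed Nonsmooth Optimization: Gradient Dissimilarity Governs Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local updates reduce the communication cost of distributed composite optimization to order $\sqrt\kappa$, where $\kappa$ is the condition number. Momentum reaches the same order without them. We show that, with local updates, the governing quantity is instead the gradient dissimilarity $\beta$ of the agents, centered at the solution. This constant never exceeds $\sqrt\kappa$, and it can stay bounded as $\kappa\to\infty$ even when the agents have very different curvatures. Our algorithm, SweepATC, runs an anchored adapt-then-combine iteration with a geometrically increasing communication probability. On a network with spectral gap $1-\rho$, it halves its error bound in $\cO((1+\beta)/\sqrt{1-\rho})$ expected rounds, up to a factor polylogarithmic in $\kappa$. A lower bound matches this up to the same factor. When the dissimilarity is finite, the number of rounds is polylogarithmic in the accuracy even without strong convexity. The same holds for a broad class of private nonsmooth terms.
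\end{abstract}

\section{Introduction}
A network of $n$ agents seeks a solution of
\begin{equation}\label{P}
\min_{x\in\mathbb{R}^d}\ \varphi(x)\triangleq f(x)+r(x),\qquad f\triangleq\frac1n\sum_{i=1}^n f_i .
\end{equation}
The convex $L$-smooth loss $f_i$ is known only to agent $i$. The convex, possibly nonsmooth term $r$ is known to all. We write $\mu$ for the modulus of strong convexity, $\kappa=L/\mu$, and $\chi=1/(1-\rho)$ for the inverse spectral gap of the network.

Local updates trade communication for computation. ProxSkip \cite{ProxSkip} showed that they can accelerate communication. MG-Skip \cite{MGSkip} and the FlexATC framework of Guo, Shi, Xu and Cao \cite{FlexATC} extended this to problem \eqref{P} and to adapt-then-combine (ATC) algorithms, reaching $\cO(\sqrt{\kappa\chi}\log\epsilon^{-1})$ rounds. This order is optimal in the worst case \cite{Scaman}. However, momentum attains it on smooth problems with no local updates \cite{Kovalev}. These results therefore leave a basic question open: what determines the communication cost when local updates are available?

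The main existing answer assumes similar curvatures. If the local Hessians differ by at most $\delta$, then $\kappa$ can be replaced by $1+\delta/\mu$, up to logarithms \cite{Arjevani,Tian,Takezawa}. Recent analyses of local SGD also use this assumption \cite{Patel}. It gives no gain once a single direction has $\delta\asymp L$. The other standard measure of heterogeneity is bounded gradient dissimilarity \cite{FedProx,Scaffold}. The guarantees we know under that assumption remain polynomial in $\kappa$. Two further cases are polynomial in the accuracy. For $\mu=0$, accelerated local methods use $\cO(\epsilon^{-1/2})$ rounds \cite{BiCoLoR}. For private nonsmooth terms, the general guarantees are sublinear \cite{Lan}, and dimension-free linear convergence is impossible without more structure \cite{Alghunaim}.

\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.4}
\caption{Rounds for a constant-factor error reduction. The $\beta\sqrt\chi$ lower bound holds on paths.}\label{Tab}
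\begin{tabular}{lcc}
\hline
Algorithm & General losses & Commuting Hessians, $\delta\asymp L$, $\kappa\ge12n$\\
\hline
FlexATC \cite{FlexATC}; momentum \cite{Scaman,Kovalev} & $\cO(\sqrt{\kappa\chi})$ & $\cO(\sqrt{\kappa\chi})$\\
Similarity methods \cite{Tian,Takezawa} & $\widetilde\cO(\sqrt{(1+\delta/\mu)\chi})$ & $\widetilde\cO(\sqrt{\kappa\chi})$\\
SweepATC (\textbf{this paper}) & $\widetilde\cO((1+\beta)\sqrt\chi)$ & $\cO(\sqrt{n\chi}\log^3\kappa)$\\
Lower bound (\textbf{this paper}) & $\Omega(\beta\sqrt\chi)$ & $\Omega(\sqrt n)$\\
\hline
\end{tabular}
\end{table}

We prove that gradient dissimilarity alone controls communication, and that conditioning enters only through logarithms. For $r=0$, the relevant constant is the least $\beta$ such that
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x^\star)-\nabla f(x)\|^2\le\beta^2\|\nabla f(x)\|^2\quad\text{for all }x .
\]
The gradients $\nabla f_i(x^\star)$ are unknown and may be arbitrarily large. Table \ref{Tab} compares the bounds. Our contributions are the following.
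\begin{itemize}
\item We propose SweepATC, which uses only local gradient steps of size $1/L$, proximal steps on $r$, and gossip. It needs $\widetilde\cO((1+\beta)\sqrt\chi\log\epsilon^{-1})$ rounds. The bound, including its logarithmic factor, is never of larger order than $\sqrt{\kappa\chi}\log\epsilon^{-1}$. Its dependence on $\beta\sqrt\chi$ is optimal up to that factor.
\item The gain over momentum can be exponential on dissimilar data. If the losses are separable in a common, unknown orthonormal basis, then $\beta\le\sqrt n$ for every $\kappa$. We prove that order $\sqrt n$ rounds are also necessary for black-box methods.
\item We obtain a number of rounds polylogarithmic in $1/\epsilon$ when $\mu=0$ and $\beta<\infty$. We also obtain it for private nonsmooth terms such as weighted $\ell_1$ penalties, hinge losses and total variation, at the price of a Hoffman-type constant that equals one in the separable case.
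\end{itemize}

Section \ref{S2} describes the algorithm. Section \ref{S3} proves the upper and lower bounds. Section \ref{S4} estimates $\beta$ for several problem classes, and Section \ref{S5} concludes.

\emph{Notations:} For a stack $\bm v=\mathrm{col}\{v_1,\dots,v_n\}$ we use the normalized norm $\|\bm v\|^2=\frac1n\sum_i\|v_i\|^2$ and the matching inner product. Its mean is $\bar v$, and $\bm v_\perp=\bm v-\bm1\otimes\bar v$. Both $\|\bar v-x\|$ and $\|\bm v_\perp\|$ are at most $\|\bm v-\bm1\otimes x\|$ for every $x$. For a random vector, $\rms{\bm v}=(\E\|\bm v\|^2)^{1/2}$. An $n\times n$ matrix $A$ acts on stacks as $\bm A=A\otimes I_d$. We put $\nabla F(\bm x)=\mathrm{col}\{\nabla f_i(x_i)\}$. The map $\prox_{\alpha r}(z)=\arg\min_x\{r(x)+\|x-z\|^2/(2\alpha)\}$ acts on stacks blockwise. The symbol $\widetilde\cO$ hides polylogarithmic factors.

\section{Framework: SweepATC}\label{S2}
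\subsection{Problem and network settings}
\begin{Assumption}\label{A1}
Each $f_i$ is convex and $L$-smooth, and $r$ is proper, closed and convex. The objective $\varphi$ has a minimizer $x^\star$ and is $\mu$-strongly convex, where $0\le\mu\le L$.
\end{Assumption}
No individual loss has to be strongly convex. Let $W$ be a symmetric mixing matrix supported on the graph, with $W\bm1=\bm1$ and all other eigenvalues in $[-\rho,\rho]$, where $0<\rho<1$. One multiplication by $\bm W$ is one round. We admit the same combination matrices as \cite{FlexATC}.

\begin{Assumption}\label{A2}
$A$ and $B$ are polynomials in $W$ of degree at most $N$, with $A\bm1=\bm1$, $B\succeq0$, $\mathrm{null}(B)=\mathrm{span}(\bm1)$ and $A^2+B\preceq I$. The number $\sigma\in(0,1]$ is a lower bound on the nonzero eigenvalues of $B$.
\end{Assumption}
Applying both matrices to a stack takes $N$ rounds. On stacks with zero mean, define $\|\bm v\|_*^2=\langle\bm v,\bm B^\dagger\bm v\rangle$, and define $\rms{\bm v}_*$ accordingly. Then $\|\bm v\|\le\|\bm v\|_*\le\|\bm v\|/\sqrt\sigma$.

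Following \cite{Scaman}, the best network dependence comes from the Chebyshev polynomial $C_N$:
\begin{equation}\label{cheb}
N=\lceil\sqrt\chi\rceil,\qquad A=\frac{C_N(W/\rho)}{C_N(1/\rho)},\qquad B=\frac{I-A}2,\qquad\sigma=\frac14 .
\end{equation}
Since $C_N(1/\rho)\ge1+N^2(1/\rho-1)\ge2$, the nontrivial eigenvalues of $A$ lie in $[-\frac12,\frac12]$. Assumption \ref{A2} follows.

Let $\bm h(x)=\mathrm{col}\{\nabla f_i(x)-\nabla f(x)\}$ collect the deviations of the local gradients from their mean.

\begin{Assumption}\label{A3}
There are $G,\beta\ge0$ such that $\|\bm h(x)-\bm h(x^\star)\|\le G+\beta\|g\|$ for all $x$ and all $g\in\partial\varphi(x)$.
\end{Assumption}
Our main case is $G=0$. The additive term lets us cover the usual condition $\frac1n\sum_i\|\nabla f_i\|^2\le G_0^2+B_0^2\|\nabla f\|^2$ of \cite{Scaffold}. For $r=0$, that condition implies Assumption \ref{A3} with $(G,\beta)=(2G_0,B_0)$. In the strongly convex setting, Assumption \ref{A3} excludes no problem.

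\begin{Lemma}\label{L1}
Under Assumption \ref{A1} with $\mu>0$, Assumption \ref{A3} holds with $G=0$ and $\beta=\sqrt\kappa$.
\end{Lemma}
{\it Proof}: We use in turn that a variance is at most a second moment, cocoercivity, monotonicity of $\partial r$, and $\mu\|x-x^\star\|\le\|g\|$:
\begin{align*}
\|\bm h(x)-\bm h(x^\star)\|^2&\le\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le L\langle\nabla f(x)-\nabla f(x^\star),x-x^\star\rangle\\
&\le L\langle g,x-x^\star\rangle\le\kappa\|g\|^2 .\tag*{$\square$}
\end{align*}

\subsection{Algorithm description}
A \emph{stage} has a center $\bm c$, a zero-mean anchor $\bm a$, and parameters $(\gamma,\eta,p)$. Let $\alpha=1/L$. Let $\theta_k\in\{0,1\}$ be independent coins, shared by all agents, with $\mathrm{Prob}(\theta_k=1)=p$. Put $\bm A_k=\theta_k\bm A+(1-\theta_k)\bm I$. Starting from $(\bm x^0,\bm y^0)=(\bm c,\bm a)$, the stage iterates
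\begin{subequations}\label{it}
\begin{align}
\tilde{\bm y}^k&=(1-\eta)\bm y^k+\eta\bm a,\\
\bm z^k&=\bm x^k-\alpha\nabla F(\bm x^k)-\gamma(\bm x^k-\bm c)+\tilde{\bm y}^k,\\
\bm x^{k+1}&=\prox_{\alpha r}(\bm A_k\bm z^k),\\
\bm y^{k+1}&=\tilde{\bm y}^k-p\,\theta_k\bm B\bm z^k .
\end{align}
\end{subequations}
Agents communicate only when $\theta_k=1$, and every $\bm y^k$ has zero mean.

A \emph{sweep} consists of $J$ stages. Given $b\ge\max\{\beta,\sigma^{-1/2}\}$, stage $j$ uses
\begin{equation}\label{par}
\lambda=\frac1{48J},\qquad\gamma_j=2^{j-J}\frac{\lambda^2}{b^2},\qquad p_j=2^{j-J}\frac{\lambda}{b\sqrt\sigma},\qquad M_j=\Big\lceil\frac2{\gamma_j}\ln\frac1\lambda\Big\rceil,
\end{equation}
with $\eta_j=\gamma_j$ for $j<J$ and $\eta_J=0$. Note that $b\ge1$, $p_j\le1$ and $\gamma_j\le\frac12$.

\begin{algorithm}[ht]
\caption{One sweep of SweepATC}
\begin{algorithmic}[1]
\Require state $(\bm x,\bm y)$ with $\bar y=0$; parameters $b$ and $J$
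\State Set $\bm a=\bm y$ and $\bm c_1=\bm x$
\For{$j=1,\dots,J$}
\State Run $M_j$ iterations of \eqref{it} with center $\bm c_j$, anchor $\bm a$ and parameters $(\gamma_j,\eta_j,p_j)$
\State Set $\bm c_{j+1}=\bm x^{M_j}$
\EndFor
\Ensure the last iterate $(\bm x^+,\bm y^+)$ of stage $J$
\end{algorithmic}
\end{algorithm}

Put $\Gamma_J=J^2\ln(48J)$. Since $M_j\le3\gamma_j^{-1}\ln(48J)$, the expected number of combination steps and the number of iterations in one sweep satisfy
\begin{equation}\label{cost}
\sum_jp_jM_j\le144\,\Gamma_J\frac b{\sqrt\sigma},\qquad\sum_jM_j=\cO(\Gamma_J2^Jb^2).
\end{equation}

The idea is as follows. Stage $j$ imitates a proximal step on $\varphi$ of length $\alpha/\gamma_j$. The first step is long, so its exact endpoint has a small subgradient. An inaccurate correction $\bm a$ prevents the agents from locating that endpoint precisely. They do get close enough to take a step of half the length with almost no increase of the subgradient. Eventually the step is so short that the stage problem is well conditioned, and its correction can be learned. Because the subgradient is still small, Assumption \ref{A3} gives this correction a better error bound than $\bm a$.

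\subsection{Relation to existing algorithms}
For $\gamma=\eta=0$, iteration \eqref{it} is FlexATC. Hence SweepATC applies to the exact diffusion, NIDS and gradient tracking choices of $(A,B)$ listed in \cite{FlexATC}. Inequality \eqref{one} below is essentially Lemma 2 of that paper, which builds on \cite{ProxSkip}.

The other ingredients also have precedents. The pull toward a fixed point is Halpern anchoring \cite{Halpern}, and stored gradient corrections are used in SCAFFOLD \cite{Scaffold}. Geometrically growing regularization was used to make gradients small in \cite{AllenZhu}. Cycling a splitting parameter through several scales goes back to the alternating direction implicit method \cite{PR}, which has logarithmic dependence on $\kappa$ for two commuting linear operators. Our analysis needs neither linearity nor commutation.

\section{Main theoretical results}\label{S3}
We analyze one stage, then one sweep, and then derive the rates. Assumptions \ref{A1}--\ref{A3} are in force for all upper bounds. To a stage with center $\bm c$, associate
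\begin{equation}\label{target}
s=\frac\alpha\gamma,\qquad\hat x=\prox_{s\varphi}(\bar c),\qquad g=\frac{\bar c-\hat x}s\in\partial\varphi(\hat x),\qquad\hat{\bm y}=\alpha\bm h(\hat x)-\gamma\bm c_\perp .
\end{equation}
Write $\hat{\bm x}=\bm1\otimes\hat x$ and $V^k=\|\bm x^k-\hat{\bm x}\|^2+p^{-2}\|\bm y^k-\hat{\bm y}\|_*^2$.

\begin{Lemma}\label{L2}
Fix $\bm c$ and $\bm a$, and let $0<\gamma\le\frac12$ and $0<p\le1$.
\begin{itemize}
\item[(i)] If $\eta=\gamma$, then $\E V^k\le(1-\gamma)^k\|\bm c-\hat{\bm x}\|^2+p^{-2}\|\bm a-\hat{\bm y}\|_*^2$.
\item[(ii)] If $\eta=0$ and $p^2\sigma\ge\gamma$, then $\E V^k\le(1-\gamma)^kV^0$.
\end{itemize}
\end{Lemma}
{\it Proof}: Let $\hat{\bm z}=\hat{\bm x}-\alpha\nabla F(\hat{\bm x})-\gamma(\hat{\bm x}-\bm c)+\hat{\bm y}$. By \eqref{target}, every block of $\hat{\bm z}$ equals $\hat z=\hat x+\alpha(g-\nabla f(\hat x))$. Since $g-\nabla f(\hat x)\in\partial r(\hat x)$, we have $\hat{\bm x}=\prox_{\alpha r}(\hat{\bm z})$. Moreover, $\bm A\hat{\bm z}=\hat{\bm z}$ and $\bm B\hat{\bm z}=\bm0$.

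Put $\bm d=\bm z^k-\hat{\bm z}$ and $\bm v=\tilde{\bm y}^k-\hat{\bm y}$. Then
\[
\bm d-\bm v=(1-\gamma)(\bm x^k-\hat{\bm x})-\alpha\big(\nabla F(\bm x^k)-\nabla F(\hat{\bm x})\big).
\]
Expanding the square and using cocoercivity and $2(1-\gamma)\ge1$ gives
\begin{equation}\label{contr}
\|\bm d-\bm v\|\le(1-\gamma)\|\bm x^k-\hat{\bm x}\| .
\end{equation}
Let $\E_k$ denote expectation over $\theta_k$. The proximal map is nonexpansive, $A^2\preceq I-B$, and $\bm v$ has zero mean. Therefore
\begin{align*}
\E_k\|\bm x^{k+1}-\hat{\bm x}\|^2&\le p\|\bm A\bm d\|^2+(1-p)\|\bm d\|^2\le\|\bm d\|^2-p\langle\bm d,\bm B\bm d\rangle,\\
p^{-2}\E_k\|\bm y^{k+1}-\hat{\bm y}\|_*^2&=p^{-2}\|\bm v\|_*^2-2\langle\bm v,\bm d\rangle+p\langle\bm d,\bm B\bm d\rangle .
\end{align*}
The right-hand sides add up to $\|\bm d-\bm v\|^2-\|\bm v\|^2+p^{-2}\|\bm v\|_*^2$. Hence
\begin{equation}\label{one}
\E_kV^{k+1}\le(1-\gamma)\|\bm x^k-\hat{\bm x}\|^2+(1-p^2\sigma)p^{-2}\|\bm v\|_*^2 .
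\end{equation}
If $\eta=0$, then $\bm v=\bm y^k-\hat{\bm y}$, and (ii) follows. If $\eta=\gamma$, convexity of $\|\cdot\|_*^2$ turns \eqref{one} into
\[
\E_kV^{k+1}\le(1-\gamma)V^k+\gamma p^{-2}\|\bm a-\hat{\bm y}\|_*^2 .
\]
Unrolling from $V^0=\|\bm c-\hat{\bm x}\|^2+p^{-2}\|\bm a-\hat{\bm y}\|_*^2$ gives (i). \hfill$\square$

\medskip
Part (i) does not require the correction to converge. This is what allows very small probabilities. To analyze a sweep, put
\[
\bm x^\star=\bm1\otimes x^\star,\quad\bm y^\star=\alpha\bm h(x^\star),\quad s_j=\frac\alpha{\gamma_j},\quad\tau=\frac{\alpha b}{\sqrt\sigma},\quad\Lambda=\lambda s_1=\frac{24J2^Jb^2}L .
\]
The choice \eqref{par} gives
\begin{equation}\label{id}
s_{j+1}=s_j/2,\qquad\tau/p_j=\lambda s_j,\qquad p_J^2\sigma=\gamma_J,\qquad(1-\gamma_j)^{M_j}\le\lambda^2 .
\end{equation}

\begin{Lemma}\label{L3}
Let the input of a sweep be independent of its coins. Suppose that, for some $P>0$,
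\[
\rms{\bm x-\bm x^\star}\le3\Lambda P,\qquad\rms{\bm y-\bm y^\star}_*\le\tau P,\qquad G\le bP/8 .
\]
Let $\hat x_j,g_j,\hat{\bm y}_j$ be the quantities \eqref{target} for stage $j$. Then
\[
\rms{g_J}\le P/16,\qquad\rms{\bm x^+-\hat{\bm x}_J}\le\lambda s_JP/4,\qquad\rms{\bm y^+-\bm y^\star}_*\le\tau P/2 .
\]
\end{Lemma}
{\it Proof}: Set $\hat x_0=x^\star$, $g_0=0$ and $t_j=\rms{\bm c_j-\hat{\bm x}_{j-1}}/s_j$.

We first track the subgradients. Since $g_{j-1}\in\partial\varphi(\hat x_{j-1})$, we have $\hat x_{j-1}=\prox_{s_j\varphi}(\hat x_{j-1}+s_jg_{j-1})$. Nonexpansiveness gives
\[
\|\hat x_{j-1}-\prox_{s_j\varphi}(\hat x_{j-1})\|\le s_j\|g_{j-1}\| .
\]
The map $I-\prox_{s_j\varphi}$ is also nonexpansive, and it sends $\bar c_j$ to $s_jg_j$. Thus
$\|g_j\|\le\|g_{j-1}\|+\|\bar c_j-\hat x_{j-1}\|/s_j$, and
\begin{equation}\label{sum}
\rms{g_j}\le t_1+\dots+t_j .
\end{equation}

We claim that $t_j\le3\lambda P$ for all $j\le J$. For $j=1$, this is the hypothesis on $\bm x$. Assume it holds up to index $j$. By \eqref{sum} and $3J\lambda=1/16$, both $\rms{g_j}$ and $t_j$ are at most $P/16$. Since $\rms{(\bm c_j)_\perp}\le s_jt_j$ and $\bar c_j-\hat x_j=s_jg_j$,
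\begin{equation}\label{e1}
\rms{\bm c_j-\hat{\bm x}_j}\le s_j(t_j+\rms{g_j})\le s_jP/8 .
\end{equation}
Assumption \ref{A3}, together with $\gamma_js_j=\alpha$ and $b\ge\max\{\beta,1\}$, gives
\begin{equation}\label{e2}
\rms{\hat{\bm y}_j-\bm y^\star}_*\le\frac\alpha{\sqrt\sigma}\big(G+\beta\rms{g_j}+t_j\big)\le\tau P/4 .
\end{equation}
The anchor is the input correction, so \eqref{id} and \eqref{e2} imply
\begin{equation}\label{e3}
p_j^{-1}\rms{\bm a-\hat{\bm y}_j}_*\le\tfrac54\lambda s_jP .
\end{equation}
If $j<J$, apply Lemma \ref{L2}(i) conditionally on the past, and then take expectations. By \eqref{e1} and \eqref{e3},
\[
\rms{\bm c_{j+1}-\hat{\bm x}_j}\le\big(\tfrac18+\tfrac54\big)\lambda s_jP\le3\lambda s_{j+1}P .
\]
This proves the claim. In particular, $\rms{g_J}\le P/16$, and \eqref{e1}--\eqref{e3} hold for $j=J$.

In the last stage, Lemma \ref{L2}(ii) applies by \eqref{id}. It yields
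\begin{equation}\label{last}
(\E V^0)^{1/2}\le\big(\tfrac18+\tfrac54\lambda\big)s_JP\le s_JP/4,\qquad(\E V^{M_J})^{1/2}\le\lambda s_JP/4 .
\end{equation}
This gives the bound on $\bm x^+$. It also gives $\rms{\bm y^+-\hat{\bm y}_J}_*\le p_J\lambda s_JP/4=\tau P/4$. Adding \eqref{e2} gives the bound on $\bm y^+$. \hfill$\square$

\subsection{Convergence without strong convexity}
Lemma \ref{L3} does not use $\mu$. The correction therefore improves geometrically for merely convex problems too.

\begin{Theorem}\label{T1}
Let $G=0$, $\|\bm x_0-\bm x^\star\|\le D$, $\epsilon>0$ and $J=\lceil\log_2(2+2LD/\epsilon)\rceil$. Start with $\bm y=\bm0$. Begin every sweep at $\bm x_0$, carrying over only the correction. After
\[
1+\big\lceil\log_2\big(1+144Jb\|\bm h(x^\star)\|/\epsilon\big)\big\rceil
\]
sweeps, the output satisfies $\frac1n\sum_i\E\,\mathrm{dist}^2(0,\partial\varphi(x_i^+))\le\epsilon^2$.
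\end{Theorem}
{\it Proof}: Let $P_\epsilon=\epsilon/(144Jb^2)$ and $P_t=\max\{2^{-t}\|\bm h(x^\star)\|/b,\,P_\epsilon\}$. We have $3\Lambda P_\epsilon=2^J\epsilon/(2L)\ge D$ and $\|\bm y^\star\|_*\le\tau P_0$. By induction, Lemma \ref{L3} applies to sweep $t+1$ with $P=P_t$. For the final sweep, $P=P_\epsilon$.

Consider the last iteration $k=M_J-1$ of that sweep, and put $\bm z'=\bm A_k\bm z^k$. By \eqref{contr},
\[
\|\bm z'-\hat{\bm z}\|\le\|\bm x^k-\hat{\bm x}_J\|+\|\bm y^k-\hat{\bm y}_J\|\le\sqrt{2V^k}.
\]
Since $(1-\gamma_J)^k\le2\lambda^2$, Lemma \ref{L2}(ii) and \eqref{last} give $\rms{\bm z'-\hat{\bm z}}\le\lambda s_JP_\epsilon/2$.

The vector $g_i'=\nabla f(x_i^+)+L(z_i'-x_i^+)$ belongs to $\partial\varphi(x_i^+)$, while $g_J=\nabla f(\hat x_J)+L(\hat z-\hat x_J)$. Both $\prox_{\alpha r}$ and $I-\prox_{\alpha r}$ are nonexpansive, so $\|g_i'-g_J\|\le2L\|z_i'-\hat z\|$. Hence
\[
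\rms{\bm g'}\le\big(\tfrac1{16}+L\lambda s_J\big)P_\epsilon=\big(\tfrac1{16}+48Jb^2\big)P_\epsilon\le\epsilon .\tag*{$\square$}
\]

\subsection{Linear convergence rate}
\begin{Theorem}\label{T2}
Let $\mu>0$ and $J=\lceil\log_2(2+\kappa/b^2)\rceil$. Let $(\bm x_t,\bm y_t)$ be the state after $t$ consecutive sweeps from $(\bm x_0,\bm0)$. Then
\[
\rms{\bm x_t-\bm x^\star}\le\max\Big\{2^{-t}\Delta,\ \frac{8\Lambda G}b\Big\},\qquad
\Delta\triangleq\max\Big\{\|\bm x_0-\bm x^\star\|,\ \frac{\Lambda\|\bm h(x^\star)\|}b\Big\},
\]
where $\Lambda\le48J(1/\mu+2b^2/L)$. In particular, convergence is linear when $G=0$.
\end{Theorem}
{\it Proof}: The inequalities $\kappa/b^2\le2^J\le2(2+\kappa/b^2)$ give $\Lambda\ge1/\mu$ and the stated upper bound on $\Lambda$. Let $P_t=\max\{2^{-t}\Delta/\Lambda,\,8G/b\}$. We may assume $P_0>0$, since otherwise the initial state is a fixed point. We show by induction that
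\[
\rms{\bm x_t-\bm x^\star}\le\Lambda P_t,\qquad\rms{\bm y_t-\bm y^\star}_*\le\tau P_t .
\]
This holds for $t=0$. If it holds for $t$, apply Lemma \ref{L3} with $P=P_t$. The new correction has error at most $\tau P_t/2\le\tau P_{t+1}$. Strong convexity gives $\|\hat x_J-x^\star\|\le\|g_J\|/\mu$, and therefore
\[
\rms{\bm x_{t+1}-\bm x^\star}\le\frac{\lambda s_JP_t}4+\frac{P_t}{16\mu}\le\frac{\Lambda P_t}2\le\Lambda P_{t+1}.\tag*{$\square$}
\]

\subsection{Communication complexity analysis}
We can now state the main result.

\begin{Theorem}\label{T3}
Let $\mu>0$, $G=0$ and $0<\epsilon\le\frac12$. Use the matrices \eqref{cheb}, $b=\max\{\beta,2\}$ and $J=\lceil\log_2(2+\kappa/b^2)\rceil$. Then SweepATC reaches $\rms{\bm x_t-\bm x^\star}\le\epsilon\Delta$ with
\begin{align*}
\text{expected rounds:}&\quad\cO\big((1+\beta)\sqrt\chi\;\Gamma_J\log\epsilon^{-1}\big),\\
\text{gradients per agent:}&\quad\cO\big((\kappa+\beta^2)\,\Gamma_J\log\epsilon^{-1}\big),
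\end{align*}
where $\Gamma_J=J^2\ln(48J)$ and the hidden constants are absolute. One can always take $\beta\le\sqrt\kappa$, and the first bound is then $\cO(\sqrt{\kappa\chi}\log\epsilon^{-1})$.
\end{Theorem}
{\it Proof}: By Theorem \ref{T2}, $\lceil\log_2\epsilon^{-1}\rceil$ sweeps suffice. Their cost follows from \eqref{cost}, with $N=\lceil\sqrt\chi\rceil$ rounds per combination step. The last claim follows from Lemma \ref{L1} and $\Gamma_J=\cO(\sqrt{2+\kappa/b^2})$. \hfill$\square$

\medskip
The same calculation covers three other settings.
\begin{itemize}
\item For general $(A,B)$, a sweep takes $\cO(N\Gamma_J(\beta/\sqrt\sigma+1/\sigma))$ expected rounds.
\item For $\mu=0$ and $G=0$, Theorem \ref{T1} uses $\cO((1+\beta)\sqrt\chi\log^3\epsilon^{-1}\log\log\epsilon^{-1})$ expected rounds as $\epsilon\to0$.
\item For $\mu>0$ and $G>0$, absolute error $\epsilon$ takes $\widetilde\cO(\sqrt\chi\min\{\sqrt\kappa,\,1+\beta+G/(\mu\epsilon)\})$ expected rounds. To see this, increase $b$ until $8\Lambda G/b\le\epsilon$. If this requires $b>\sqrt\kappa$, use Lemma \ref{L1} instead.
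\end{itemize}

Local updates are essential to Theorem \ref{T3}. If every agent holds Nesterov's worst-case quadratic \cite{Nesterov}, then $\beta=0$. Yet a linear-span method with one gradient per round still needs $\Omega(\sqrt\kappa\log\epsilon^{-1})$ rounds.

For the lower bounds we use the black-box model of \cite{Scaman}, with free local computation and $r=0$. Each agent stores a subspace, initially $\{0\}$. Between rounds it may adjoin any finite number of gradients or proximal values of its own loss, evaluated at stored points. In a round it receives the entire subspaces of its neighbors. An output is any stored vector. As in \cite{Scaman}, part (i) below is set in $\ell_2$. Our upper bounds hold unchanged there.

\begin{Theorem}\label{T4}
\emph{(i)} Let $12\le\beta\le\sqrt\kappa$, and consider a path with $n=3m$ agents. There are a mixing matrix with $\chi\asymp n^2$ and quadratics satisfying Assumptions \ref{A1} and \ref{A3} with $G=0$ for which the following holds. Any black-box output with $\|x-x^\star\|\le\epsilon\|x^\star\|$ requires at least
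\[
\frac{\sqrt\chi}3\Big(\frac\beta{12}\ln\frac1\epsilon-2\Big)\quad\text{rounds.}
\]
\emph{(ii)} For every $n$, there are quadratics with commuting Hessians and $\kappa\le12n$ such that, on any graph, $\|x-x^\star\|<\|x^\star\|/4$ requires at least $\sqrt{n/6}-1$ rounds.
\end{Theorem}
{\it Proof}: (i) We modify the split chain of \cite{Arjevani,Scaman}. Take $W=I-\mathcal L/4$, where $\mathcal L$ is the Laplacian of the path. Then $1-\rho=\sin^2(\pi/(2n))$, so $\sqrt\chi\le n$. Put $\vartheta=1-3/\beta$, $K=(L-\mu)/2$ and $(\mathcal Dx)_k=x_{k+1}-\vartheta x_k$. Define
\[
f_i(x)=\frac\mu2\|x\|^2-x_1+\frac K2\sum_{k\in S_i}(\mathcal Dx)_k^2 .
\]
Here $S_i$ is the set of odd positive integers for the first $m$ agents, the set of even ones for the last $m$, and empty otherwise. Each $f_i$ is $L$-smooth.

For $e=x-x^\star$, we have $\nabla f(x)=\mu e+\frac K3\mathcal D\tr\mathcal De$. The operator $\mathcal D\tr$ is an isometric shift minus $\vartheta I$. Consequently,
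\[
\|\nabla f(x)\|\ge\frac K3\|\mathcal D\tr\mathcal De\|\ge\frac K\beta\|\mathcal De\|,\qquad
\|\bm h(x)-\bm h(x^\star)\|^2\le\frac23K^2\|\mathcal De\|^2 .
\]
This verifies Assumption \ref{A3}.

The optimality equations show that $x^\star$ is a nonzero geometric sequence. Its ratio $\zeta\in(0,1)$ satisfies
\[
\vartheta(1-\zeta)^2/\zeta=(1-\vartheta)^2+3\mu/K\le16/\beta^2 .
\]
Thus $\zeta\ge1-6/\beta\ge\exp(-12/\beta)$. Without communication, only the first two coordinates can be nonzero. Each later coordinate is first reached by the opposite end group from the previous one, and the groups are $m+1$ edges apart. After $T$ rounds, all stored vectors are therefore supported on the first $2+T/m$ coordinates. Their relative error is at least $\zeta^{2+T/m}$, which proves the bound.

(ii) We use the polynomial method \cite{Beals}. Index the coordinates by $w\in\{0,1\}^n$. For a unit vector $v$ chosen below, let
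\[
f_i(x)=\sum_w\Big[\tfrac12(1+11nw_i)x_w^2-v_wx_w\Big].
\]
Then $x_w^\star=v_w\psi(w)$, where $\psi(w)=1/(1+11\sum_iw_i)$. In particular, $\|x^\star\|\le1$.

After $T$ rounds, every vector stored by agent $i$ has the form $x_w=v_wQ(w)$, where $Q$ is multilinear and has degree at most $T$ in the variables other than $w_i$. Indeed, local operations only add, or multiply by, functions of $w_i$. One round raises the stated degree by at most one. Thus $\deg Q\le T+1$.

Nisan and Szegedy \cite{NS} proved that a polynomial approximating the OR function within $1/3$ on $\{0,1\}^n$ has degree at least $\sqrt{n/6}$. The function $1-\psi$ is within $1/12$ of OR. Hence $\psi$ has uniform distance at least $1/4$ from the polynomials of degree below $\sqrt{n/6}$. By duality, some $\xi$ with $\|\xi\|_1=1$ annihilates those polynomials and satisfies $\sum_w\xi_w\psi(w)\ge1/4$. Choose $v_w=|\xi_w|^{1/2}$. If $T+1<\sqrt{n/6}$, then
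\[
\|x-x^\star\|=\Big(\sum_w|\xi_w|(\psi(w)-Q(w))^2\Big)^{1/2}\ge\sum_w\xi_w(\psi(w)-Q(w))\ge\frac14 .\tag*{$\square$}
\]

\section{Applications}\label{S4}
\subsection{Losses built from one-dimensional terms}
Let $U$ be a nonzero matrix with rows $u_1\tr,\dots,u_m\tr$, and define
\[
H=\|U\|\max_I\sigma_{\min}(U_I)^{-1}\ge1,
\]
where $U_I$ ranges over the nonempty linearly independent sets of rows. If the rows are independent, $H$ is the condition number of $U$. If they are orthonormal, $H=1$. In general $H$ can be large. Constants of this kind are classical \cite{Hoffman,Stewart}, and a related one controls a first-order method for linear programming \cite{Cole}.

\begin{Proposition}\label{Pr1}
Under Assumption \ref{A1}, suppose that
\[
f_i(x)=q_i(x)+\sum_{k=1}^m\phi_{ik}(u_k\tr x),
\]
where $q_i$ is convex and $\ell$-smooth, and each $\phi_{ik}$ is convex and differentiable. Suppose also that either $r=0$, or the $u_k$ form an orthonormal basis in which $r$ is separable. Then Assumption \ref{A3} holds with $G=0$ and
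\[
\beta=\sqrt{\ell/\mu}+H\sqrt n\,\big(1+\sqrt{\ell/\mu}\big).
\]
If $\ell=0$, then $\beta=H\sqrt n$ is valid even for $\mu=0$.
\end{Proposition}
{\it Proof}: Fix $g\in\partial\varphi(x)$ and put $e=x-x^\star$. Define
\[
d_i=\nabla q_i(x)-\nabla q_i(x^\star),\qquad z_{ik}=\phi_{ik}'(u_k\tr x)-\phi_{ik}'(u_k\tr x^\star).
\]
As in Lemma \ref{L1}, $\|\bm d\|^2\le\ell\langle\bar d,e\rangle\le\ell\langle g,e\rangle\le(\ell/\mu)\|g\|^2$. If $\ell=0$, then $\bm d=\bm0$.

Whenever $z_{ik}\ne0$, we have $z_{ik}u_k\tr e>0$. For fixed $k$, the agents' terms therefore share a sign, which gives $\frac1n\sum_i\|z_i\|^2\le n\|\bar z\|^2$. Hence
\[
\|\bm h(x)-\bm h(x^\star)\|\le\|\bm d\|+\sqrt n\,\|U\|\,\|\bar z\| .
\]
It remains to show that $\|U\|\,\|\bar z\|\le H\|g-\bar d\|$.

If $r=0$, then $U\tr\bar z=g-\bar d$. Consider the polyhedron of vectors $z'$ that are supported within the support of $\bar z$ and satisfy $z_k'\bar z_k\ge0$ and $U\tr z'=U\tr\bar z$. It is bounded, because $\sum_k|z_k'||u_k\tr e|$ is constant on it. The support of each vertex indexes independent rows of $U$. So each vertex satisfies $\|U\|\,\|z'\|\le H\|U\tr\bar z\|$, and by convexity so does $\bar z$.

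In the orthonormal case, $g-\bar d=U\tr(\bar z+z_0)$, where $z_0$ is a difference of subgradients of the scalar components of $r$. Since $z_{0k}u_k\tr e\ge0$, we have $\bar z_kz_{0k}\ge0$. Thus $\|\bar z\|\le\|\bar z+z_0\|=\|g-\bar d\|$. \hfill$\square$

\medskip
The bound is independent of the curvatures of the $\phi_{ik}$, and the algorithm is not given $U$. Quadratics with commuting Hessians have $H=1$ and $\ell=0$. On well-connected graphs with $\kappa\ge12n$, Theorems \ref{T3} and \ref{T4}(ii) thus determine their black-box complexity to be $\sqrt n$, up to logarithms. Independence of curvature also lets us pass to private nonsmooth terms.

\begin{Corollary}\label{C1}
Consider the problem of minimizing $\frac1n\sum_i[q_i(x)+r_i(x)]$. Let the $q_i$ be convex and $\ell$-smooth, with a $\mu$-strongly convex average, $\mu>0$. Let $r_i(x)=\sum_k\phi_{ik}(u_k\tr x)$, where the private functions $\phi_{ik}$ are convex and Lipschitz. Then root-mean-square distance $\epsilon$ to the solution is attainable in
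\[
\cO\Big(H\sqrt{n\chi\ell/\mu}\;\log^3\epsilon^{-1}\,\log\log\epsilon^{-1}\Big)
\]
expected rounds as $\epsilon\to0$. The remaining problem data enter only through logarithms.
\end{Corollary}
{\it Proof}: Choose $\Theta>0$ with $\sum_k\mathrm{Lip}(\phi_{ik})^2\le\Theta^2$ for all $i$. Each agent replaces its $\phi_{ik}$ by their Moreau envelopes with parameter $\omega=\mu\epsilon^2/(4\Theta^2)$. This lowers the objective by at most $\omega\Theta^2/2$. By strong convexity, the minimizer moves by at most $\Theta\sqrt{\omega/\mu}=\epsilon/2$.

The smoothed problem has $L=\ell+\|U\|^2/\omega$. Proposition \ref{Pr1} gives $\beta\le3H\sqrt{n\ell/\mu}$ for every $\omega$. The gradients of the smoothed $r_i$ are bounded by $\|U\|\Theta$. Hence both $J$ and the number of sweeps required by Theorem \ref{T2} are $\cO(\log\epsilon^{-1})$. Now apply \eqref{cost} with the matrices \eqref{cheb}. \hfill$\square$

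\medskip
If the $u_k$ form an orthonormal basis, the smoothed $r_i$ is simply the Moreau envelope of $r_i$. Agent $i$ then needs only $\prox_{\omega r_i}$, and the leading factor is independent of $d$.

\subsection{Regression with heterogeneous features}
Exact commutation is not needed for a large gain. Consider ridge regression, with $r(x)=\frac\mu2\|x\|^2$ and a least-squares loss $f_i$ whose Hessian is $\hat\Sigma_i=\frac1m\sum_{k=1}^ma_{ik}a_{ik}\tr$. Suppose the agents are independent and identically distributed. Each draws a feature distribution with second moment $\Sigma_i$, and then $m$ independent samples from it with $\|a_{ik}\|^2\le L$. Assume that all possible $\Sigma_i$ commute and satisfy $\Sigma_i\preceq\nu\Sigma$, where $\Sigma=\E\Sigma_i$. This covers uncorrelated features whose scales vary across agents.

\begin{Proposition}\label{Pr2}
In this model, the least $\beta$ valid with $G=0$ satisfies
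$\limsup_{n\to\infty}\beta^2\le\nu+\kappa/(4m)$ almost surely.
\end{Proposition}
{\it Proof}: Expanding the square of $\hat\Sigma_i$ and using commutation gives
\[
\E\hat\Sigma_i^2\preceq\E\Sigma_i^2+\frac Lm\Sigma\preceq\nu\Sigma^2+\frac Lm\Sigma\preceq\Big(\nu+\frac\kappa{4m}\Big)(\Sigma+\mu I)^2 .
\]
Let $S=\mu I+\frac1n\sum_i\hat\Sigma_i$. Then $\beta^2\le\|S^{-1}(\frac1n\sum_i\hat\Sigma_i^2)S^{-1}\|$, and the strong law of large numbers completes the proof. \hfill$\square$

\medskip
Thus more local data reduces the communication bound, although the differences between local Hessians do not vanish as $m$ grows. Gradient dissimilarity does not subsume Hessian similarity, however. Similarity directly gives only $\beta\le\delta/\mu$, so the methods of \cite{Tian,Takezawa} can have the better bound when $\delta$ is small.

\section{Conclusion}\label{S5}
With a multiscale communication schedule, the $\sqrt\kappa$ in the complexity of ATC algorithms can be replaced by the centered gradient dissimilarity $\beta$. The resulting bound is optimal in $\beta$ and the spectral gap, up to a factor polylogarithmic in $2+\kappa/\beta^2$. It recovers the accelerated worst-case rate, improves on it exponentially for some dissimilar losses, and extends to merely convex problems and to structured private nonsmooth terms. The results are theoretical, and the constants have not been optimized. Whether the factor $J^2\log J$ can be reduced remains open.

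\end{document}
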